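# Exact Learning of an Interaction Kernel from One Trajectory of Finitely Many Agents

Claude

*Autonomous unpublished manuscript*

## 1 The model at finite size

Bongini, Fornasier, Hansen and Maggioni [1, 2] study the recovery of the kernel $a$ from one trajectory of

$$\dot x_i=\frac1N\sum_{j\ne i}a(r_{ij})\,e_{ij},\qquad r_{ij}=|x_j-x_i|,\quad e_{ij}=\frac{x_j-x_i}{r_{ij}},\quad i=1,\dots,N, \tag{1}$$

where the initial positions in $\mathbb R^d$ are independent with law $\mu_0$. By [1, Theorem 2.1], constrained least squares estimators converge to $a$ as $N\to\infty$, provided that the mean-field error functional is coercive. For $d\ge2$ we strengthen this in two respects.

1.) The limit $N\to\infty$ is not needed. For large fixed $N$, with high probability, one trajectory determines $a$ **exactly**, down to nearly the smallest distance that occurs between two agents. On that range the estimator has no sampling error.

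2.) Coercivity becomes a conclusion. We prove it, in a negative Sobolev norm, for the functional of the single observed trajectory and for all continuous competitors of the given interaction range.

These conclusions require more specific hypotheses than those of [1]. The range is finite and short compared with the size of the population, and $\mu_0$ satisfies a condition at one point. Exact recovery is proved for almost every smooth kernel. For every smooth kernel we prove that the ambiguity is at most finite-dimensional.

### 1.1 Mean-field velocity

Put $F[a](z)=a(|z|)z/|z|$. Let $C_R$ be the space of continuous functions on $[0,\infty)$ that vanish on $[R,\infty)$, and let

$$X_R^\infty=\{a\in C_R: F[a]\in C^\infty(\mathbb R^d)\}.$$

We assume that $\mu_0$ has a bounded, compactly supported density $f$ with the following property.

**(H)** Near some point, taken as the origin, $f$ is smooth and positive, and $D^2f$ is definite. The eigenvalue $\lambda$ of least modulus is simple, with unit eigenvector $e_0$. The function $\kappa=-\frac12\,e_0\cdot\nabla\log|\lambda|$ satisfies $\kappa(0)\ne0$ and $\nabla\kappa(0)\ne0$.

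Orient $e_0$ so that $\kappa(0)>0$. Fix a ball $U$ about the origin such that $f$ is smooth and positive, with definite Hessian, near the closure of $2U$. Define

$$v_a(x)=\int F[a](z)f(x+z)\,dz,\qquad c_a=\frac1d\int |z|\,a(|z|)\,dz .$$

Lemma 1.1 will fix numbers $R_0,\varepsilon_0>0$ that depend only on $f$. For $R\le R_0$ we call $a\in C_R$ *admissible* if

$$c_a\ne0\qquad\text{and}\qquad \|c_a^{-1}Dv_a-D^2f\|_{C^4(U)}<\varepsilon_0 . \tag{2}$$

*Remark 1.* Condition (H) involves only derivatives of order at most four at one point. A truncated standard Gaussian satisfies it at every interior point with $0<|x|<1$, because there $e_0$ is radial and $|\lambda|=(1-|x|^2)f$.

Taylor's formula gives $v_a=c_a\nabla f+O\big(\int|z|^3|a(|z|)|\,dz\big)$ in $C^5(U)$. After decreasing $R_0$, every nonzero kernel of one sign is therefore admissible.

If $f$ is a cubic polynomial on $2U$, then $Dv_a=c_aD^2f$, and every kernel with $c_a\ne0$ is admissible. An example is a multiple of $1-x_1^3/6-x_2^2-\dots-x_d^2$ near $(1,0,\dots,0)$. By dilation, for **any** prescribed range $R$ there is one $\mu_0$ that serves all kernels with $c_a\ne0$.

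### 1.2 Relative motion

Let $a\in X_R^\infty$ be admissible and let $T>0$. The agents follow the field

$$v^N(t,x)=\frac1N\sum_jF[a](x_j(t)-x).$$

On $[0,T]$ its support and each of its space-time derivatives are bounded independently of $N$. By the law of large numbers and equicontinuity, $v^N(0,\cdot)\to v_a$ in $C^5$ in probability.

Let $\mathcal V$ be the set of fields $u$ on $[0,\tau_0]\times\mathbb R^d$ that obey these same bounds and satisfy

$$\|c_a^{-1}Du(t,\cdot)-D^2f\|_{C^4(U)}\le2\varepsilon_0,\qquad 0\le t\le\tau_0 .$$

For a small fixed $\tau_0<T$ we have $P(v^N\in\mathcal V)\to1$.

Write $o=(t,x)$. If two integral curves of $u$ are at $x$ and $x+re$ at time $t$, with $|e|=1$, then the logarithm of their distance has derivative

$$q(o,r,e)=\int_0^1e\cdot Du(t,x+\theta re)\,e\,d\theta . \tag{3}$$

For small $\varepsilon_0$ and both points in $U$, this rate has a fixed sign and modulus at least some $c_*>0$.

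### 1.3 Learning $a$

For a function $\phi$ put $A_i\phi(t)=\sum_{k\ne i}\phi(r_{ik}(t))\,e_{ik}(t)$. The error functional of [1] is

$$E_N(b)=\frac1{TN}\int_0^T\sum_i\Big|\frac1NA_ib-\dot x_i\Big|^2dt=\frac1{TN^3}\sum_i\|A_i(b-a)\|^2_{L_2(0,T)} . \tag{4}$$

The hypothesis [1, (19)] asks that its mean-field limit $E$ dominate $\|b-a\|^2_{L_2(\rho)}$, where $\rho$ is the time-averaged law of the distances. This fails for absolutely continuous $\mu_0$ (compare [5]). Indeed, for a bump function $\zeta$, the Riemann–Lebesgue lemma gives $E(a+\zeta\sin(n\,\cdot))\to0$, while $\|\zeta\sin(n\,\cdot)\|^2_{L_2(\rho)}\to\frac12\|\zeta\|^2_{L_2(\rho)}$. We therefore work with $E_N$ itself.

"Almost every kernel" is meant in the sense of prevalence [9], in the following concrete form. Fix any $R_1\in(0,R)$. Choose nonzero functions $\beta_n\ge0$ in $C_c^\infty(0,R_1)$ with $\|F[\beta_n]\|_{C^n}\le2^{-n}$, such that every open subinterval of $(0,R_1)$ contains the support of one of them. With $\xi_n$ independent and uniform on $[-1,1]$, set

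$$a_\xi=a_0+\sum_n\xi_n\beta_n . \tag{5}$$

A set of kernels is *negligible* if, for every $a_0\in X_R^\infty$, it contains $a_\xi$ with probability zero. Only an arbitrarily small neighbourhood of $r=0$ is perturbed.

### 1.4 Properties of the relative speeds

The next lemma shows that, in a suitable unit of length, every distance is the most slowly changing one as seen from some location. Here and in Section 4, constants are independent of $u\in\mathcal V$ and of $N$.

**Lemma 1.1.** *There are a ball $B\subset\frac14U$ about the origin, a polynomial $\omega$, and $R_0,\varepsilon_0>0$, depending only on $f$, with the following property. For $u\in\mathcal V$ and $o\in[0,\tau_0]\times B$, put $S(o,r,e)=\omega(r)-\log|q(o,r,e)|$. Then there are numbers $S^*(o),r^*(o)$ and unit vectors $e^\pm(o,r)$ such that, for $0\le r\le2R_0$,*

$$c\Big((r-r^*)^2+\min_\pm|e-e^\pm|^2\Big)\le S^*-S\le C_0\Big((r-r^*)^2+|e-e^+|^2\Big). \tag{6}$$

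*The functions $r^*,e^\pm$ have uniformly bounded first derivatives, and $R_0|\nabla_xe^\pm|\le\frac12$. The derivative of $r^*$ in a fixed spatial direction is at least $c$. For each $r\in[0,R_0]$, the set $\{x\in\frac12B:r^*(0,x)=r\}$ contains a curve of diameter at least $c$.*

*Proof.* **Step 1:** Suppose first that $Du=c_aD^2f$. Put $L=-\log|q/c_a|$, allowing negative $r$ in (3). At $x=0$ and $r=0$, the function $L$ has exactly two maximizers on the sphere, namely $\pm e_0$, and both are nondegenerate.

Hence for $x$ near $0$ and $|r|\le r_0$, with $r_0$ small, there is a unique nondegenerate local maximizer $e^+(o,r)$ near $e_0$. Let $L^*(o,r)$ be its value. First-order perturbation of a simple eigenvalue gives $\partial_rL^*(o,0)=\kappa(x)$, so we may assume that $\partial_rL^*>0$.

Since $q(o,r,e)=q(o,-r,-e)$, the other local maximizer is $e^-(o,r)=-e^+(o,-r)$. Its value $L^*(o,-r)$ is at most $L^*(o,r)$ when $r\ge0$. For such $r$,

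$$c\min_\pm|e-e^\pm|^2\le L^*-L\le C|e-e^+|^2 .$$

**Step 2:** Take $\omega(r)=-\kappa(0)r-Ar^2$, with $A$ so large that $L^*+\omega$ is uniformly concave on $[-r_0,r_0]$. Let $r^*$ be its maximizer and $S^*$ its maximum.

At $x=0$ we have $r^*=0$, and $\nabla r^*$ is a positive multiple of $\nabla\kappa(0)\ne0$. On a small ball $B$ the maximizer is thus interior, which gives (6). The implicit function theorem gives the assertions about $r^*$ once $R_0$ is small. We also require $R_0|\nabla_xe^\pm|\le\frac14$, and that $10R_0$ be less than the radius of $U$.

All these properties persist, with slightly worse constants, under perturbations of $L$ that are small in $C^3$ with respect to $(x,r,e)$. This fixes $\varepsilon_0$. The bounds on the time derivatives follow from those defining $\mathcal V$. □

Fix a coordinate $\sigma$ on $(0,\infty)$ with $\sigma'(r)=e^{-\omega(r)}/r$, and write $\sigma_{ij}=\sigma(r_{ij})$. For $u=v^N$, formula (3) gives

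$$|\dot\sigma_{ij}(t)|=\exp\big(-S((t,x_i),r_{ij},e_{ij})\big). \tag{7}$$

## 2 The main result

We write $H^{-m}(r,\infty)$ for the dual of $H_0^m(r,\infty)$.

**Theorem 2.1.** *Let $d\ge2$, assume (H), and let $R\le R_0$ and $T>0$. Let $r_N>0$ be any sequence with $N^{2/d}r_N\to\infty$.*

*(i) For every admissible $a\in X_R^\infty$, with probability tending to one, the restrictions to $[r_N,\infty)$ of the functions $b\in C_R$ with $E_N(b)=0$ form a finite-dimensional affine space.*

*(ii) For every admissible $a\in X_R^\infty$ outside a negligible set, with probability tending to one, there are $m\in\mathbb N$ and $C<\infty$ such that*

$$\|b-a\|^2_{H^{-m}(r_N,\infty)}\le C\,E_N(b)\qquad\text{for all }b\in C_R . \tag{8}$$

*In particular, $E_N(b)=0$ implies $b=a$ on $[r_N,\infty)$.*

*(iii) Fix $N$ and a trajectory for which (8) holds. Let $1\le p\le\infty$ and $K>0$, and let $V_M\subset C_R\cap W^{1,p}$ be arbitrary finite-dimensional spaces. Let $\widehat a_M$ minimize $E_N$ on $\{b\in V_M:\|b\|_{1,p}\le K\}$, and let $\delta_M$ be the uniform distance from $a$ to this set. Then there are $C',\theta>0$, independent of $V_M$, such that*

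$$\sup_{r\ge r_N}|\widehat a_M(r)-a(r)|\le C'\delta_M^{\theta}\qquad\text{if }p>1 .$$

*For $p=1$ the same bound holds in $L_2(r_N,\infty)$.*

*Remark 2.* The scale $N^{-2/d}$ is sharp. Distances change by at most a bounded factor on $[0,T]$. So if $N^{2/d}r_N\to0$, then with probability tending to one no distance ever falls below $2r_N$, and (i) and (ii) both fail.

The constants $m,C,C',\theta$ depend on the trajectory, and we do not estimate them. We also do not know whether the negligible set in (ii) is empty.

Put $r_-=N^{-1/d}/\log N$. We may assume that $r_N<r_-<R_1$. For $0<t<T$, call $(i,t)$ *regular* if the derivatives $\dot r_{ik}(t)$ with $r_{ik}(t)\le R$ are all nonzero and of one sign. Call it *isolated* if $r_{ik}(t)>r_-$ for all $k\ne i$.

Near a regular isolated $(i,t)$, the expression $A_i\phi$ is defined by pull-back for every distribution $\phi$ on $(r_-,\infty)$ that vanishes on $(R,\infty)$.

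A trajectory is *good* if the following four properties hold for some $r_+\in(r_-,R)$, some times $0<t_0<t_1<t_2<T$, and some labelling of the agents.

**(P1)** For each $r\in[r_-,R]$ there are $i,j$ and $t\in(0,t_0)$ with $r_{ij}(t)=r$ and $\dot\sigma_{ij}(t)\ne0$. At that time every $k\ne i,j$ has $r_{ik}>r_-$, and either $r_{ik}>R$ or $|\dot\sigma_{ik}|>|\dot\sigma_{ij}|$.

**(P2)** For each $r\in[r_N,r_+]$ there are a regular $(i,t)$ and an index $j$ with $r_{ij}(t)=r$ and $r_{ik}(t)>r_+$ for all $k\ne i,j$.

**(P3)** On $[0,t_2]$ we have $\dot r_{12}\ne0$. There is an open interval $I\supset r_{12}([t_1,t_2])$ with $\bar I\subset(0,r_-)$. No distance lies in $\bar I$ up to time $t_0$, and only the pair $\{1,2\}$ has a distance in $\bar I$ up to time $t_2$.

**(P4)** For each $r\in[r_+,R]$ there is a regular isolated $(i,t)$ with $t_1<t<t_2$, $r_{i1}(t)=r$ and $0<e_{i1}(t)\cdot e_{12}(t)<1$.

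These are strict inequalities at transversal crossings, required over compact ranges of $r$. They are therefore open conditions on the trajectory in $C^1$. Theorem 4.1 shows that they hold with probability tending to one.

The first lemma reduces the problem to a finite-dimensional space that is already known at time $t_0$.

**Lemma 2.2.** *For a good trajectory with kernel $a\in X_R^\infty$, there is a finite-dimensional space $Z$ of distributions on $(r_-,\infty)$, vanishing on $(R,\infty)$, with the following properties. It can be chosen to depend only on the trajectory on $[0,t_0]$.*

*(a) If $\phi\in C_R$ and $E_N(a+\phi)=0$, then the restriction of $\phi$ to $(r_-,\infty)$ lies in $Z$ and determines $\phi$ on $[r_N,\infty)$.*

*(b) If zero is the only $\phi\in Z$ with $A_i\phi=0$ near every regular isolated $(i,t)$, then (8) holds.*

*Proof.* **Step 1:** Let $\phi\in C_R$ and $g=\phi\circ\sigma^{-1}$. Near each crossing in (P1), take $s=\sigma_{ij}(t)$ as the variable in the identity

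$$g(\sigma_{ij})=e_{ij}\cdot A_i\phi-\sum_{k\ne i,j}(e_{ij}\cdot e_{ik})\,g(\sigma_{ik}),$$

and omit the terms with $r_{ik}>R$ at the crossing.

Finitely many of the resulting $s$-intervals cover $[\sigma(r_-),\sigma(R)]$. Choose subordinate smooth cutoffs whose sum $\chi$ equals one near this set. Then $G=\chi g$ agrees with $g$ on $(\sigma(r_-),\infty)$, and

$$\|G-\mathcal LG\|^2_{L_2}\le C\,E_N(a+\phi),\qquad \mathcal LG=\sum_\alpha\gamma_\alpha\,G\circ\psi_\alpha . \tag{9}$$

The sum is finite and $\gamma_\alpha\in C_c^\infty$. Each $\psi_\alpha=\sigma_{ik}\circ\sigma_{ij}^{-1}$ is a smooth map of an interval into $(\sigma(r_-),\infty)$. By (P1), if the intervals are chosen short, there is $\delta>0$ with $|\psi_\alpha'|\ge1+\delta$ for all $\alpha$.

**Step 2:** Let $\|\cdot\|_{-m}$ be the norm of $H^{-m}(\mathbb R)$. Write an arbitrary $G\in H^{-m}$ as $(1+\partial)^mH$, so that $\|H\|_{L_2}=\|G\|_{-m}$. The chain and product rules give

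$$\gamma\,G\circ\psi=\partial^m\big(\gamma\,(\psi')^{-m}H\circ\psi\big)+\sum_{l<m}\partial^l\big(\gamma_l\,H\circ\psi\big),\qquad\gamma_l\in C_c^\infty .$$

In $H^{-m}$, the first term has norm at most $\|\gamma\|_\infty(1+\delta)^{-m}\|G\|_{-m}$. The others have norm at most $C_m\|H\|_{-1}=C_m\|G\|_{-m-1}$. Choose $m$ with $(1+\delta)^{-m}\sum_\alpha\|\gamma_\alpha\|_\infty\le\frac12$. Then

$$\|G\|_{-m}\le2\|G-\mathcal LG\|_{-m}+C\|G\|_{-m-1}. \tag{10}$$

The fixed points of $\mathcal L$ are supported in one compact set. By (10) and Rellich's theorem, they form a finite-dimensional subspace of $H^{-m}$.

Let $Z$ consist of those fixed points that vanish on $(\sigma(R),\infty)$, written in the variable $r$ and restricted to $(r_-,\infty)$. Restriction is injective on fixed points, because $\mathcal LG$ depends only on the restriction of $G$.

**Step 3:** Near each $r\in[r_N,r_-]$, property (P2) expresses $\phi$ through $A_i\phi$ and pull-backs of $\phi|_{(r_+,\infty)}$ under local diffeomorphisms. A finite covering gives, with $G=\chi g$,

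$$\|\phi\|_{H^{-m}(r_N,\infty)}\le C\big(\|G\|_{-m}+E_N(a+\phi)^{1/2}\big). \tag{11}$$

Assertion (a) follows from (9) and (11).

If (8) fails, then by (11) there are $\phi_n\in C_R$ with $\|G_n\|_{-m}=1$ and $E_N(a+\phi_n)\to0$. By (9), (10) and Rellich's theorem, a subsequence of $G_n$ converges in $H^{-m}$ to a nonzero fixed point. The corresponding $\phi\in Z$ is nonzero. By (4) and the continuity of pull-backs, it satisfies $A_i\phi=0$ near every regular isolated $(i,t)$. This proves (b). □

By (P3), the values of the kernel on $I$ act as a control on agents 1 and 2, switched on only after $Z$ has been fixed. We use this control to eliminate $Z$.

**Lemma 2.3.** *Fix $a_0\in X_R^\infty$ and the initial positions. For almost every $\xi$, if the trajectory of $a=a_\xi$ is good, then (8) holds.*

*Proof.* By openness we may take $r_+$, the three times and the endpoints of $I$ rational. It suffices to treat one such choice and one labelling. The event that (P1)–(P4) hold and (8) fails is Borel, since (8) may be tested with integers $m,C$ and a countable dense set of $b$.

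Call $n$ *free* if $\operatorname{supp}\beta_n\subset I$, and condition on the other coordinates of $\xi$. If (P1)–(P4) hold for some value of the free coordinates, then by (P3) and uniqueness the trajectory on $[0,t_0]$ is the same for all their values. Thus $Z$ is fixed.

Where (P3) holds, the derivative of the trajectory with respect to a free $\xi_n$ is, for $t\le t_2$,

$$Y_n(t)=\frac1N\int_0^t\Pi(t,s)\,\mathbf b(s)\,\beta_n(r_{12}(s))\,ds,\qquad \mathbf b=(e_{12},-e_{12},0,\dots,0). \tag{12}$$

Here $\Pi$ is the propagator of the linearization of (1).

**Step 1:** Let $W\subset(t_1,t_2)$ be an open interval with rational endpoints, on whose closure $(i,t)$ is regular and isolated. We claim that, almost surely, for all such $i,W$ and all free $n$,

$$\phi\in Z,\quad A_i\phi=0\text{ on }W\quad\Longrightarrow\quad(\partial_{\xi_n}A_i)\phi\in A_iZ\ \text{ in }\mathcal D'(W). \tag{13}$$

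Vary only $\xi_n$. The condition on $W$ defines an open set of its values, on which $A_i:Z\to\mathcal D'(W)$ is weakly smooth in $\xi_n$. Sort these values according to the rank of $A_i$. All but countably many are accumulation points of their own class.

At such a value, of rank $k$, choose $k$ test functions that detect the rank. The kernel of the resulting $k$ functionals varies smoothly with $\xi_n$, and it equals $\ker A_i$ at nearby values of rank $k$. Hence $\phi$ extends to a smooth family $\phi(\xi_n)\in Z$ with $A_i\phi(\xi_n)=0$ along a sequence tending to the given value. Differentiation gives (13), and Fubini's theorem proves the claim.

**Step 2:** Let $\phi$ be as in (13), and write

$$D\Phi(re)=\phi'(r)\,e\otimes e+\frac{\phi(r)}r(\mathrm{Id}-e\otimes e),\qquad \Gamma Y=\sum_{k\ne i}D\Phi(x_k-x_i)(Y_k-Y_i).$$

Then $\Gamma$ is a matrix of distributions on $W$, and $(\partial_{\xi_n}A_i)\phi=\Gamma Y_n$. We show that

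$$\Gamma\mathbf b=\big(D\Phi(x_1-x_i)-D\Phi(x_2-x_i)\big)e_{12}\quad\text{has finite support in }W. \tag{14}$$

Nonzero distributions whose supports have distinct infima are linearly independent. The infima of the supports of the nonzero elements of $A_iZ$ therefore form a finite set $\Sigma$.

Let $W'$ be a component of $W\setminus\Sigma$, and let $\operatorname{supp}\beta_n\subset r_{12}(W')$. Since $r_{12}$ is monotone, $Y_n$ vanishes up to some time inside $W'$. By (13) and the definition of $\Sigma$, the distribution $\Gamma Y_n$ then vanishes on all of $W'$.

Let the supports of these $\beta_n$ shrink to $r_{12}(s)$, where $s\in W'$, and normalize (12). In the limit,

$$\Gamma(t)\,\Pi(t,s)\mathbf b(s)=0\qquad\text{on }\{t\in W':t>s\}.$$

Test this against $\zeta(t)\eta_\ell(t-s)$, where $\zeta\in C_c^\infty(W')$ and $\eta_\ell$ is a mollifier supported in $(0,\ell)$. Integrating in $s$ and letting $\ell\to0$ gives $\Gamma\mathbf b=0$ on $W'$. This proves (14).

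**Step 3:** Let $Z_0\subset Z$ be the subspace of elements whose support has no accumulation point in $(r_-,\infty)$. As $Z_0$ is finite-dimensional, the union of these supports is a countable set $\mathcal P\subset(r_-,R]$.

We claim that, almost surely, no $(i,t)$ as in (P4) has both $r_{i1}(t)\in\mathcal P$ and $r_{ik}(t)\in\mathcal P$ for some $k\ne1,i$.

Fix $i,k$ and the two values in $\mathcal P$, and consider such a time $t$. The angle condition in (P4) gives $e_{i1}\cdot e_{12}>0$ and $e_{i2}\cdot e_{12}>0$. So in the direction $\mathbf b(t)$, the derivative of $r_{i1}$ is positive and that of $r_{ik}$ is nonpositive. In contrast, $\dot r_{i1}$ and $\dot r_{ik}$ are nonzero and have the same sign.

If $\beta_n\circ r_{12}$ is concentrated just before $t$, then $Y_n(t)$ is nearly parallel to $\mathbf b(t)$. For such a free $n$, the map $(t,\xi_n)\mapsto(r_{i1},r_{ik})$ has nonzero Jacobian. With the other coordinates fixed, nondegenerate solutions $(t,\xi_n)$ are isolated, hence countable. Fubini's theorem and a countable union prove the claim.

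**Step 4:** Suppose that $\phi\in Z$ satisfies $A_i\phi=0$ near every regular isolated $(i,t)$. Assume that its support has an accumulation point in $(r_-,R]$, and let $r$ be the largest one.

If $r\ge r_+$, take $(i,t)$ from (P4). Then $r_{i2}(t)>r$, so the second term in (14) has finite support near $t$. Hence so does the first. Its component orthogonal to $e_{i1}$ is $\phi(r_{i1})$ times a nonvanishing smooth vector, which contradicts the choice of $r$.

If $r<r_+$, take $(i,t)$ and $j$ from (P2). Every term of $A_i\phi$ other than $\phi(r_{ij})e_{ij}$ has finite support near $t$, and we reach the same contradiction.

Thus $\phi\in Z_0$. If $\phi\ne0$, let $r$ be the largest point of its support. If $r\ge r_+$ use (P4) and Step 3, and otherwise use (P2). In either case we find a time near which exactly one term of $A_i\phi$ is nonzero, which is impossible. So $\phi=0$, and Lemma 2.2(b) applies. □

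*Proof of Theorem 2.1.* Part (i) follows from Theorem 4.1 and Lemma 2.2(a).

By Lemma 2.3 and Fubini's theorem, almost every $\xi$ has the following property: for all large $N$ and almost all initial positions, goodness implies (8). Theorem 4.1 applies to each admissible $a_\xi$, and this gives (ii).

For (iii), formula (4) gives $E_N(b)\le\|b-a\|_\infty^2$, so $E_N(\widehat a_M)\le\delta_M^2$. Put $\phi=\widehat a_M-a$ and $\phi_\ell(r)=\int\phi(r+s)\eta_\ell(s)\,ds$ for $\ell\le1$. By (8),

$$|\phi_\ell|\le C\ell^{-m-1}\delta_M\qquad\text{on }[r_N,\infty).$$

The constraint gives $\|\phi-\phi_\ell\|_\infty\le C\ell^{1-1/p}$, and also $\|\phi-\phi_\ell\|_{L_2}\le C\ell^{1/2}$ when $p=1$. Optimizing in $\ell$ finishes the proof. □

Exact recovery extends to typical rough kernels, along a subsequence of population sizes.

**Corollary 2.4.** *Give $\{a\in C_R\cap C^1:a(0)=0\}$ the $C^1$ norm. For a residual set of admissible $a$ in this space,*

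$$\limsup_{N\to\infty}P\big(\text{every Lipschitz }b\in C_R\text{ with }E_N(b)=0\text{ equals }a\text{ on }[r_N,\infty)\big)=1 .$$

*Proof.* Admissibility is an open condition, and $X_R^\infty$ is dense. Let $\mathcal O_{N,n}$ be the set of admissible $a$ whose trajectory is good with probability greater than $1-1/n$. It is open by Fatou's lemma. By Theorem 4.1, the union $\bigcup_{N\ge n}\mathcal O_{N,n}$ is dense among the admissible kernels.

Consider the event that every 1-Lipschitz $\phi\in C_R$ with $E_N(a+\phi)=0$ satisfies $|\phi|<1/l$ on $[r_N,R]$. By Arzelà–Ascoli, this condition is open in the kernel and the initial positions. Hence the set $\mathcal O_{N,n,l}$ of kernels for which it has probability greater than $1-1/n$ is open. By Lemma 2.3 and Fubini's theorem, this set is dense in $\mathcal O_{N,n}$.

Discard the nowhere dense sets $\mathcal O_{N,n}\setminus\mathcal O_{N,n,l}$ and the complements of the unions above. For each remaining $a$ and each $n$, there is $N\ge n$ with $a\in\mathcal O_{N,n,l}$ for all $l$. Now let $l\to\infty$. □

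## 3 Bongini et al. and later work

The closest earlier result is [2, Theorem 1.3], the published form of [1, Theorem 2.1]. It uses the same data and the same type of estimator, and it allows any compactly supported $\mu_0$. Under mean-field coercivity it bounds the squared error by a negative power of $N$, typically $N^{-1/d}$.

i) Lu, Zhong, Tang and Maggioni [3] keep $N$ fixed and observe many independent trajectories. The coercivity and identifiability results of [3, 4, 6] concern the *expected* error functional. For example, [6, Lemma 2.8] gives it a coercivity constant of order $1/N$ when the agents are conditionally independent. Lang and Lu [5] show that the mean-field problem is ill-posed. Inequality (8) concerns a single realization. We know of no published result giving exact nonparametric identification from one finite trajectory of (1) with large $N$.

ii) Equation (9) is a refinement equation with nonlinear dilations (compare [7]). Estimate (10) is the dual form of the classical bound on the essential spectral radius of transfer operators [8]. Lemma 2.3 is a transversality argument in the spirit of [9]. What is specific to this note is that (H) produces such an equation inside one trajectory, and that a very close pair of agents supplies the perturbations.

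## 4 Analysis

It remains to show that random initial positions produce the configurations used in Section 2.

**Theorem 4.1.** *Under the assumptions of Theorem 2.1, the trajectory of every admissible $a\in X_R^\infty$ is good with probability tending to one.*

*Proof.* Steps 1–3 establish (P1), and Steps 4 and 5 the other properties. Put $h=N^{-1/(4d)}$.

**Step 1:** Fix $u\in\mathcal V$ and $r\in[r_-,R]$. Replace the agents by a Poisson process of intensity $Nf$, transported by $u$. Up to time $2h$ its intensity is at most $CN$ everywhere and at least $cN$ on $\frac12U$. Define $\vartheta>0$ by

$$N(r+\vartheta)^{d-1}\vartheta^d=1,\qquad\text{so that}\qquad cN^{-1/d}\le\vartheta\le N^{-1/(2d-1)}\le h .$$

Let $z\in\frac12B$ satisfy $r^*(0,z)=r$, and let $C_1$ be a large constant. Let $Q$ count the ordered pairs $(i,j)$ for which, at some $t\in[h,2h]$ and with $o=(t,x_i(t))$,

$$r_{ij}=r,\qquad|x_i-z|\le C_1h,\qquad|r^*(o)-r|\le\vartheta,\qquad|e_{ij}-e^+(o,r)|\le\vartheta . \tag{15}$$

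This time is unique because $r_{ij}$ is monotone. By (6), such a pair has $S(o,r,e_{ij})\ge S^*-2C_0\vartheta^2$.

Let $Q'\le Q$ count those pairs for which, at that time, no third point lies in

$$\big\{x_i+r'e:\ 0\le r'\le2R_0,\ S(o,r',e)\ge S^*-3C_0\vartheta^2\big\}\ \cup\ \big\{y:|y-x_i|\le2r_-\big\}. \tag{16}$$

By (6), this set has volume at most $C(r+\vartheta)^{d-1}\vartheta^d+Cr_-^d\le C/N$. The Mecke formula [10] therefore gives $\mathbb EQ'\ge c\,\mathbb EQ$.

At each time, the positions $x_i$ allowed by (15) fill a volume comparable to $\vartheta h^{d-1}$. By (3), partners cross the sphere of radius $r$ about $x_i$ at a rate comparable to $Nr^d\,de\,dt$. Hence

$$\mathbb EQ\asymp\Lambda:=N^2h^dr^d\vartheta^d .$$

A point with given initial position belongs on average to at most $C\Delta$ counted pairs, where $\Delta=Nhr^d\vartheta^{d-1}$. In the role of $i$ this is immediate. In the role of $j$ it holds because $R_0|\nabla_xe^+|\le\frac12$ confines the directions allowed by (15) to a set of diameter $4\vartheta$. Thus $\mathbb EQ^2\le C\big(\Lambda^2+\Lambda(1+\Delta)\big)$.

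For large $N$ we have $\Lambda/\Delta=Nh^{d-1}\vartheta\ge1$, and

$$\Lambda=\frac{N^{3/4}r^d}{(r+\vartheta)^{d-1}}\ge cN^{-1/4}\min\big\{Nr_-,\ Nr_-^d\,N^{1/3}\big\}\ge1 .$$

By Cauchy–Schwarz, $P(Q'>0)\ge(\mathbb EQ')^2/\mathbb EQ^2\ge c$.

**Step 2:** By (6), the variable $Q'$ depends only on the points that start within $Ch$ of $z$ or of $z+re^\pm((0,z),r)$.

By Lemma 1.1 we can choose at least $c/h$ centres $z$ that are $h$-separated. The maps $z\mapsto z+re^\pm$ are uniformly bi-Lipschitz, so each of these regions of dependence meets only a bounded number of the others. A fixed fraction of them are therefore pairwise disjoint, and their variables $Q'$ are independent.

All these variables vanish with probability at most $e^{-c/h}$. Conditioning the Poisson process to have exactly $N$ points multiplies this bound by at most $C\sqrt N$.

**Step 3:** We now remove the restriction that $u$ be deterministic. For every $k$, a bounded subset of $C^{k+1}$ on a box in $\mathbb R^{d+1}$ has an $\epsilon$-net in $C^1$ with at most $\exp(C_k\epsilon^{-(d+1)/k})$ elements [11]. Hence $\mathcal V$ has an $N^{-10}$-net with at most $\exp(Ch^{-1/2})$ elements.

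Take also a grid of mesh $N^{-10}$ in $[r_-,R]$. By a union bound, with probability tending to one, every field in the net and every grid value admit a pair counted by some $Q'$.

Suppose that this holds and that $v^N\in\mathcal V$. Given $r\in[r_-,R]$, use the nearest grid value and the field of the net nearest to $v^N$. By Gronwall's inequality, the true and the auxiliary trajectories differ by $O(N^{-10})$.

Since $|\dot r_{ij}|\ge cr_-\ge N^{-1}$, the true distance $r_{ij}$ equals $r$ after a time shift of $O(N^{-9})$. The directions $e_{ik}$ and the relevant values of $S$ change by $O(N^{-8})$. This is negligible compared with the margins $C_0\vartheta^2$ and $r_-$ in (16). By (7), property (P1) holds for any fixed $t_0>0$ once $N$ is large.

**Step 4:** Fix $\epsilon>0$, and choose $C_*$ such that $|\frac d{dt}\log r_{ij}|+|\dot e_{ij}|\le C_*$ for all pairs.

Take $K_1$ large. By Chebyshev's inequality, with probability at least $1-\epsilon$ two of the first $\lfloor N/2\rfloor$ agents start in $B$ at distance at most $K_1N^{-2/d}$. Label them 1 and 2.

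Consider the couples of distinct pairs whose initial distances are both at most $2K_1N^{-2/d}$ and differ in logarithm by at most $3C_*\tau$. Their expected number is $O(K_1^{2d}\tau)$. Choose $\tau\le\tau_0$ so small that this is less than $\epsilon$, that $C_*\tau\le\frac1{10}$, and that no agent moves by more than $R_0$ up to time $\tau$. Put

$$t_2=\tau,\qquad t_1=\frac{c_*\tau}{10C_*},\qquad t_0=\frac{t_1}2 .$$

Then (P3) holds with probability at least $1-2\epsilon-o(1)$, with $I$ a small neighbourhood of $r_{12}([t_1,t_2])$.

**Step 5:** On the event $v^N\in\mathcal V$, every agent that starts within $2R_0$ of $B$ is regular up to time $\tau$. If the logarithm of a distance in $U$ has to travel between $c_*\tau/4$ and $c_*\tau/2$ to reach $\log r$, then it arrives during $(t_1,t_2)$.

Divide the distances into shells of logarithmic width $c_*\tau/8$. It now suffices to find a suitable pair at time zero in each relevant shell. Put $r_+=K_2N^{-1/d}$.

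For (P4), consider the shells about $x_1(0)$ with radii $r\in[r_+/2,2R]$. In each, take the first agent $i$ of the second half for which the angle between $e_{i1}$ and $e_{12}$ lies in $(\pi/6,\pi/3)$. Such an agent is missing with probability at most $\exp(-c\tau Nr^d)$. For $K_2$ large, these probabilities sum to less than $\epsilon$.

There are $O(\log N)$ selected agents. Each has a neighbour within $2r_-$ at time zero with probability $O(Nr_-^d)=O(\log^{-2}N)$. Up to time $\tau$, distances change by a factor less than two and the angles by at most $\frac15$. Hence (P4) holds outside an additional event of probability $\epsilon+o(1)$.

For (P2), consider a shell of radius $r\in[r_N/2,2r_+]$. Count the pairs $(i,j)$ with $x_i(0)\in B$, with $r_{ij}(0)$ in the shell, and with no third agent within $3r_+$ of $x_i(0)$. The mean of this count is $\nu\asymp N^2r^d$, with constants depending on $\tau$ and $K_2$.

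In the second moment, pairs that share an index contribute $O(\nu)$. Disjoint pairs within distance $10r_+$ of each other contribute $O(\nu^2/N)$. The remaining pairs contribute at most $(1+O(1/N))\nu^2$. By Chebyshev's inequality, the count vanishes with probability $O(1/\nu+1/N)$. The sum over all shells is

$$O\Big(\frac1{N^2r_N^d}+\frac{\log N}N\Big)\longrightarrow0 ,$$

which gives (P2). The trajectory is thus good with probability at least $1-3\epsilon-o(1)$, and $\epsilon$ was arbitrary. □
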